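\documentclass[aps,pre,reprint,twocolumn,nofootinbib]{revtex4-2}

\usepackage{bm,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\ord}{ord}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\CC}{\mathbb{C}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Differential transcendence of the stationary covariance spectrum\\ of discrete-time linear networks with Gaussian weights}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A noise-driven linear network with i.i.d.\ Gaussian weights, updated in discrete time, has a limiting covariance spectrum that was recently characterized by a scalar functional equation. We show that this characterization cannot be sharpened to a formula of the kind known for related covariance matrices. At every gain $0<g<1$, the limiting density satisfies no algebraic differential equation on any interval of its support, and no such equation links it to its Hilbert transform. We then find where the obstruction ends. Take bounded isotropic ($R$-diagonal) weights of gain $0<g\leq1$ whose squared singular values have a non-constant rational $S$-transform. The Stieltjes transform of the covariance spectrum satisfies an algebraic differential equation if and only if those squared singular values follow a free beta prime law, in which case it solves a quadratic. The proof also shows that every root of unity is a pole of some moment of the Gaussian model, viewed as a function of the gain. Its critical scaling expansion, taken to all orders, is therefore a divergent double series.
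\end{abstract}

\maketitle

\section{Introduction}

Let $N$ linear neurons be coupled by a weight matrix $\mathbf{J}$ and driven by independent standard Gaussian noise:
\begin{equation}
    \mathbf{x}_{t+1}=\mathbf{J}\mathbf{x}_t+\bm{\xi}_t .
\end{equation}
When $\mathbf{J}$ is stable, the activity settles to a Gaussian law with covariance
\begin{equation}\label{eqn:sigma}
    \mathbf{\Sigma}=\sum_{k=0}^{\infty}\mathbf{J}^k(\mathbf{J}^{\top})^k .
\end{equation}
The eigenvalues of $\mathbf{\Sigma}$ are the variances of the principal components. For random $\mathbf{J}$, spectra of this kind are the baseline against which neural recordings are compared \cite{hu,pachitariu}.

The basic non-normal choice is i.i.d.\ weights $J_{ij}\sim\mathcal{N}(0,g/N)$ with gain $0<g<1$. Zavatone-Veth \cite{zv} showed that the spectrum of $\mathbf{\Sigma}$ then converges almost surely to a compactly supported law $\mu$, whose moment series $F(z)=\sum_{n\geq0}m_nz^n$ is determined by $F(0)=1$ and
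\begin{equation}\label{eqn:gaussian}
    (1-z)F(z)=F(gzF(z)).
\end{equation}
In that work the density $\rho$ of $\mu$ is obtained by solving \eqref{eqn:gaussian} numerically.

There are good reasons to hope for an explicit solution. Symmetric weights give explicit densities \cite{preciado}. For non-normal Gaussian weights, Hu and Sompolinsky \cite{hu} found the density of the frequency-resolved covariance in radicals. Every truncation of \eqref{eqn:sigma} is a polynomial in $\mathbf{J}$ and $\mathbf{J}^{\top}$, so its limiting Stieltjes transform is algebraic \cite{ss,anderson}. The leading profile of the large eigenvalues as $g\uparrow1$ is also algebraic \cite{zv}, and Feng \cite{feng} has identified its continuous-time counterpart with a product of beta variables.

Here we show that nothing comparable exists for $\rho$. A function $\varphi$ is \emph{differentially algebraic} if $P(\lambda,\varphi,\varphi',\ldots,\varphi^{(r)})=0$ for some $r$ and some non-zero complex polynomial $P$. Otherwise it is \emph{differentially transcendental}. The first class contains the algebraic, elementary, hypergeometric, elliptic and Painlev\'e functions. It is closed under arithmetic, composition, inversion, differentiation and indefinite integration \cite{rubel,br}. The following result therefore excludes every finite formula built from these ingredients, whether explicit, implicit or parametric, and even at a single specially chosen gain.

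\begin{theorem}\label{thm:density}
Take Gaussian weights with any fixed $0<g<1$. The support of $\mu$ is an interval $[1,\lambda_+]$, inside which $\rho$ is positive and real-analytic. Let $H(\lambda)=\mathrm{p.v.}\!\int\rho(x)\,dx/(\lambda-x)$. There is no $r\geq 0$ and non-zero complex polynomial $P$ such that
\begin{equation}\label{eqn:relation}
    P\big(\lambda;\rho,\ldots,\rho^{(r)};H,\ldots,H^{(r)}\big)=0
\end{equation}
on a non-empty open subinterval of $(1,\lambda_+)$. In particular, $\rho$ is differentially transcendental.
\end{theorem}

Our second result shows how far the obstruction extends. Weight ensembles that are invariant under left and right rotations are described at large $N$ by $R$-diagonal elements \cite{ns}. Let $a$ be a bounded $R$-diagonal element of a von Neumann algebra with faithful normal tracial state $\tau$. Let $\nu$ be the law of $aa^*$, assumed not to be a point mass, and suppose that the gain $g=\tau(aa^*)$ lies in $(0,1]$. We now write $\mu$ for the law of
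\begin{equation}\label{eqn:free_sigma}
    \sigma=\sum_{k=0}^{\infty}a^k(a^*)^k ,
\end{equation}
whose convergence is discussed in Section~\ref{sec:equation}, and put
\begin{equation}
    F(z)=\int\frac{d\mu(\lambda)}{1-z\lambda},\qquad z<0 .
\end{equation}
The Stieltjes transform is $G(s)=F(1/s)/s$. Gaussian weights correspond to a circular element $a$.

\begin{theorem}\label{thm:class}
In this setting, suppose that the $S$-transform $S_\nu$ is a rational function. Then $F$ is differentially algebraic if and only if
\begin{equation}\label{eqn:betaprime}
    S_\nu(t)=\frac{\beta-t}{\alpha+t}
\end{equation}
for some $0<\alpha\leq\beta$, that is, $\nu$ is a free beta prime law. In that case $F$ solves a quadratic equation.
\end{theorem}

Thus $F$ is differentially transcendental for Gaussian weights, for products of any number of independent square Gaussian matrices, and for rescaled square truncations of Haar orthogonal matrices. This includes the critical gain $g=1$. For $g<1$ it follows that their moments obey no linear recurrence with polynomial coefficients. By \cite{ss,anderson}, no polynomial in free circular elements has the same spectral law.

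The solvability of \eqref{eqn:betaprime} is, after the reduction in Section~\ref{sec:equation}, an example of a free perpetuity due to Belinschi, Ko{\l}odziejek and Szpojankowski \cite{bks}. They remark that explicit examples are rare. The new content of Theorem~\ref{thm:class} is that theirs is the only one in this class.

We know of no earlier differential transcendence theorem for these spectra. The classical results for iterative functional equations \cite{ritt,bb}, and their recent extensions \cite{dfm}, concern composition with a given rational function. In \eqref{eqn:gaussian} the inner function contains the unknown. We instead view the graph of $F$ as one member of a family of invariant curves of a birational map of the plane (Section~\ref{sec:equation}). For Gaussian weights, the other members belong to other, complex, values of the gain. We show that the Taylor coefficients of this family have too many poles to be compatible with a differential equation (Section~\ref{sec:poles}). We then show that an equation for one curve would spread to the entire family (Section~\ref{sec:class}). A formula for a density need not give one for its Stieltjes transform, so Theorem~\ref{thm:density} requires a further argument (Section~\ref{sec:density}).

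Several ingredients are adapted from other subjects. Poles at roots of unity underlie the Guttmann--Enting solvability test for lattice models \cite{ge}, and we exploit them through a recurrence of Hurwitz \cite{hurwitz}. Our count of degrees is in the spirit of Halburd \cite{halburd}. Passing an equation from iterates to their limit recalls the inclination lemma \cite{palis} and the coherent families of Boshernitzan and Rubel \cite{br}. One step in Section~\ref{sec:density} follows Ushiki \cite{ushiki}. Classifications of a similar type are known for quadrant walks \cite{dhrs} and for foliations preserved by birational maps \cite{cf}.

\section{The functional equation for isotropic weights}\label{sec:equation}

We may write $a=hu$, where $h\geq0$ and $u$ is a Haar unitary $*$-free from $h$ \cite{ns}. It is standard that the conjugates $h_k=u^khu^{-k}$ are free. Since $a^k=h_0\cdots h_{k-1}u^k$,
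\begin{equation}
    \sigma=1+h_0^2+h_0h_1^2h_0+h_0h_1h_2^2h_1h_0+\cdots .
\end{equation}
This is the series defining a free perpetuity. For $g<1$ it converges in norm, because $a$ has spectral radius $\sqrt g$ \cite{hl}. For $g=1$ it converges in measure to an unbounded positive operator, because $\nu$ is not a point mass \cite[Theorem~1.3]{bks}. Our statements concern this limiting operator. For $g<1$, the truncation argument of \cite[Appendix~A]{zv} identifies $\mu$ with the limiting spectrum of $\mathbf{\Sigma}$ whenever $\mathbf{J}$ converges strongly to $a$.

We have $\sigma=1+h(u\sigma u^*)h$, and $u\sigma u^*$ involves only $h_1,h_2,\ldots$, so it is free from $h$. Therefore
\begin{equation}\label{eqn:perpetuity}
    \sigma-1\ \text{has law}\ \nu\boxtimes\mu .
\end{equation}
For isotropic weights, this supplies the connection between Lyapunov equations and perpetuities that was asked about in \cite{zv}.

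For a non-zero positive variable $b$, let $\chi_b$ be the inverse of $z\mapsto\tau((1-zb)^{-1})-1$ on $z<0$. The $S$-transform $S_b(t)=(1+t)\chi_b(t)/t$ is multiplicative under $\boxtimes$, including for unbounded variables \cite{bv}. Hence \eqref{eqn:perpetuity} gives $\chi_{\sigma-1}=S_\nu\chi_\sigma$. With $w=z/(1-z)$ we also have
\begin{equation}
    \tau\big((1-w(\sigma-1))^{-1}\big)=(1-z)F(z).
\end{equation}
Set $R(f)=1/S_\nu(f-1)$. Evaluating $\chi_{\sigma-1}=S_\nu\chi_\sigma$ at $t=(1-z)F(z)-1$ yields
\begin{equation}\label{eqn:general}
\begin{split}
    F(\psi(z))&=(1-z)F(z),\\
    \psi(z)&=\frac{z}{1-z}\,R\big((1-z)F(z)\big).
\end{split}
\end{equation}
Here $\psi$ is a non-constant analytic self-map of $(-\infty,0)$. Gaussian weights have $R(f)=gf$, which returns \eqref{eqn:gaussian}. A product of $M$ Gaussian matrices has $R(f)=gf^M$. A rescaled $N\times N$ corner of a Haar matrix of size $bN$, with $b>1$, has $R(f)=gbf/(f+b-1)$.

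From now on $R$ is rational. The expansion
\begin{equation}
    S_\nu(t)=\frac1g-\frac{\operatorname{Var}(\nu)}{g^3}\,t+\mathcal{O}(t^2)
\end{equation}
shows that it is not constant. We call $R$ \emph{exceptional} if it has degree one and $R(\infty)=-1$. This is equivalent to \eqref{eqn:betaprime}, since the same expansion forces $\beta=\alpha/g$ and $\alpha>0$.

Equation \eqref{eqn:general} says that the graph of $F$ is invariant under
\begin{equation}
    T(z,f)=\left(\frac{z}{1-z}R\big((1-z)f\big),\ (1-z)f\right).
\end{equation}
This map is birational, with inverse
\begin{equation}\label{eqn:inverse}
    T^{-1}(z,f)=\left(\frac{z}{z+R(f)},\ f+\frac{zf}{R(f)}\right).
\end{equation}
Every point $(0,y)$ with $R(y)$ finite is fixed, with eigenvalues $R(y)$ and $1$. Along an orbit $(z_m,f_m)$, the quantity $p_m=z_mf_m$ satisfies
\begin{equation}\label{eqn:orbit}
    p_m=f_m-f_{m+1},\qquad p_m=R(f_m)\,p_{m-1}.
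\end{equation}
In the coordinates $(\log p,f)$ the map is thus a composition of two shears. It follows that $T$ preserves the area form
\begin{equation}\label{eqn:area}
    d\log p\wedge df=\frac{dz\wedge df}{z}.
\end{equation}

\section{Poles of the moments at roots of unity}\label{sec:poles}

\subsection{Algebraic orbits}

We begin by showing that algebraic curves can be invariant or periodic, in a non-degenerate way, only in the exceptional case.

\begin{lemma}\label{lem:algebraic}
Let $(f_m)_{m\in\mathbb{Z}}$ be non-constant meromorphic functions on a compact Riemann surface that satisfy \eqref{eqn:orbit} with $p_m\not\equiv0$. If $\deg f_m$ is periodic in $m$, then $R$ is exceptional.
\end{lemma}

\begin{proof}
Reversing the sequence replaces $R$ by $1/R$, which is exceptional exactly when $R$ is. We may therefore assume that $R(\infty)\neq0$.

Let $x$ be a zero of $R(f_m)$ of order $k$, so that $f_m(x)$ is a finite zero of $R$. Suppose that $p_m(x)=0$. Then $f_{m+1}(x)=f_m(x)$, and so $\ord_xp_{m+1}>\ord_xp_m$. Repeating this step makes the orders unbounded, although the degrees of the $p_m$ are bounded. Hence $\ord_xp_m\leq0$, which gives $\ord_xp_{m-1}\leq-k$. Thus $f_{m-1}=f_m+p_{m-1}$ has a pole of order at least $k$ at $x$. Summing over the zeros of $R(f_m)$,
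\begin{equation}
    \deg R\cdot\deg f_m\leq\deg f_{m-1}.
\end{equation}
By periodicity, $\deg R=1$ and equality holds for every $m$. Every pole of $f_{m-1}$ is then one of the points just counted, at which $f_m$ is finite. So consecutive functions have no common pole. Evaluating $R(f_m)=(f_m-f_{m+1})/(f_{m-1}-f_m)$ at a pole of $f_m$ gives $R(\infty)=-1$.
\end{proof}

\subsection{The family of formal solutions}

We now seek a formal solution of \eqref{eqn:general} with an arbitrary constant term,
\begin{equation}
    \Phi(z,y)=\sum_{n=0}^{\infty}\phi_n(y)z^n,\qquad\phi_0(y)=y .
\end{equation}
Comparing coefficients of $z^n$ expresses $(1-R(y)^n)\phi_n$ as a polynomial in $\phi_0,\ldots,\phi_{n-1}$ and $R(y),R'(y),\ldots$. There is thus a unique solution with $\phi_n\in\CC(y)$. If $R(y)$ is finite and not a root of unity, it specializes to the unique formal solution with constant term $y$. For Gaussian weights,
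\begin{equation}\label{eqn:moments}
    \phi_n(y)=y\,m_n(gy),
\end{equation}
where $m_n(\cdot)$ is the $n$-th moment as a rational function of the gain.

The factors $1-R(y)^n$ could cancel against the numerators. We show that they cannot all do so.

\begin{lemma}\label{lem:poles}
Suppose that $R$ is not exceptional. If $y_*\in\CC\setminus\{0\}$ and $R(y_*)$ is a root of unity, then some $\phi_n$ has a pole at $y_*$.
\end{lemma}

\begin{proof}
Let $\psi(z,y)=R(y)z+\cdots$ be the inner series in \eqref{eqn:general} with $\Phi$ in place of $F$. Under the formal substitution $f=\Phi(z,y)$, the map $T$ becomes $(z,y)\mapsto(\psi,y)$. Invariance of \eqref{eqn:area} then reads
\begin{equation}\label{eqn:oneform}
    \Phi_y(\psi,y)\,\frac{\psi_z}{\psi}=\frac{\Phi_y(z,y)}{z},
\end{equation}
where subscripts denote partial derivatives. Define
\begin{equation}
    \ell(z,y)=z\exp\left(\sum_{n=1}^{\infty}\frac{\phi_n'(y)}{n}z^n\right),
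\end{equation}
so that $\ell_z/\ell=\Phi_y/z$. By \eqref{eqn:oneform}, the ratio $\ell(\psi,y)/\ell(z,y)$ does not depend on $z$. Its value at $z=0$ gives
\begin{equation}\label{eqn:linearize}
    \ell(\psi(z,y),y)=R(y)\,\ell(z,y).
\end{equation}

Suppose that every $\phi_n$ is regular at $y_*$. Then so are all coefficients of $\psi$ and $\ell$, and we may set $y=y_*$ in \eqref{eqn:linearize}. Thus $\psi(\cdot,y_*)$ has finite order $q$ under composition. Its iterates $z_m$, together with $f_m=\Phi(z_m,y_*)$, form a periodic orbit of $T$ with coordinates in $\CC((z))$. Since $y_*\neq0$, we have $p_m=z_mf_m\neq0$. The $f_m$ are non-constant, because no non-zero constant solves \eqref{eqn:general}.

The whole orbit lies in the field $\CC(z,f_0)$. If $z$ and $f_0$ were algebraically independent, $T^q$ would be the identity. This is false, since it has the non-constant eigenvalue $R(y)^q$ at $(0,y)$. So $\CC(z,f_0)$ is the function field of a compact Riemann surface, and Lemma~\ref{lem:algebraic} gives a contradiction.
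\end{proof}

\subsection{No equation holds for the whole family}

Write $\theta=z\,d/dz$. For a polynomial $P$ in $X_0,\ldots,X_r$ whose coefficients depend on $z$, let $P[f]=P(z;f,\theta f,\ldots,\theta^rf)$ and $\partial_jP=\partial P/\partial X_j$.

\begin{lemma}\label{lem:generic}
If $R$ is not exceptional, then $P[\Phi]\neq0$ in $\CC(y)[[z]]$ for every non-zero $P$ with coefficients in $\CC[[z]]$.
\end{lemma}

\begin{proof}
Take a counterexample $P$ of least total degree in the $X_j$. By minimality, the series $A_j=(\partial_jP)[\Phi]$ are not all zero. Let $k$ be the least of their orders in $z$, and define
\begin{equation}
    Q(n,y)=\sum_{j=0}^{r}n^j\,[z^k]A_j .
\end{equation}
This is a non-zero polynomial in $n$ over $\CC(y)$. Split $\Phi=\Phi_{<n}+E$, where $E=\phi_nz^n+\cdots$. Taylor expansion about $\Phi$ gives
\begin{equation}
    P[\Phi_{<n}]=-\sum_{j}A_j\,\theta^jE+\mathcal{O}(z^{2n}).
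\end{equation}
For $n>k$ we obtain Hurwitz's recurrence
\begin{equation}
    Q(n,y)\,\phi_n(y)=-[z^{n+k}]P[\Phi_{<n}],
\end{equation}
whose right side belongs to $\CC[\phi_0,\ldots,\phi_{n-1}]$. Choose $n_0>k$ such that $Q(n,\cdot)\not\equiv0$ for $n\geq n_0$. A pole that first appears in $\phi_n$ with $n\geq n_0$ must then be a zero of $Q(n,\cdot)$.

Let $L$ be the field generated over $\mathbb{Q}$ by the finitely many complex coefficients of $Q$ and $R$. Apart from the finitely many poles of $\phi_0,\ldots,\phi_{n_0-1}$, all poles $y_*$ have uniformly bounded degree over $L$. So do the corresponding finite values $R(y_*)$. The function $R$ takes all but finitely many values on $\CC\setminus\{0\}$, so by Lemma~\ref{lem:poles} infinitely many roots of unity have bounded degree over $L$.

But $L$ is a finite extension of a purely transcendental extension of $\mathbb{Q}$. These roots of unity would therefore have bounded degree over $\mathbb{Q}$, which is impossible.
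\end{proof}

\subsection{Divergence of the critical expansion}

For Gaussian weights, Lemma~\ref{lem:poles} and \eqref{eqn:moments} say that \emph{every root of unity is a pole of some moment $m_n(g)$}. This limits the scaling analysis of \cite{zv}, which sets $\delta=1-g$ and $z=\delta^2\zeta$ and expands in $\delta$. The moment recurrence from that work is
\begin{equation}
    (1-g^n)m_n=m_{n-1}+\sum_{k=1}^{n-1}g^km_k\,[z^{n-k}]F^k .
\end{equation}
By induction, $m_n$ has a pole of order at most $2n-1$ at $g=1$ for $n\geq1$. Hence
\begin{equation}
    F(\delta^2\zeta)=\sum_{n=0}^{\infty}\delta^{2n}m_n(1-\delta)\,\zeta^n
\end{equation}
is a well-defined formal power series in $(\delta,\zeta)$. \emph{It converges on no bidisc about the origin.} If it did, all the rational functions $\delta^{2n}m_n(1-\delta)$ would be holomorphic on a common disc $|\delta|<\epsilon$. Any such disc contains a point $\delta\neq0$ at which $1-\delta$ is a root of unity.

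\section{From one invariant curve to the whole family}\label{sec:class}

Lemma~\ref{lem:generic} leaves open the possibility of an equation that holds only at one gain. To exclude it we use the dynamics near the line of fixed points. We say that a parametrized curve $(z(t),f(t))$ with $z$ non-constant \emph{satisfies} $P$ if $P[f]=0$ with $\theta=(z/z')\,d/dt$. The following lemma is proved in Appendix~\ref{app:transfer}.

\begin{lemma}\label{lem:transfer}
Let $y_0\in\CC$ have $|R(y_0)|\notin\{0,1,\infty\}$. Put $\tilde T=T$ if $|R(y_0)|<1$, and $\tilde T=T^{-1}$ otherwise. There is a holomorphic function $y=f+\mathcal{O}(z)$ near $(0,y_0)$ such that, for all small $\epsilon$, the neighborhood $\mathcal{U}=\{|z|<\epsilon,\ |y-y_0|<\epsilon\}$ has two properties.

(a) $\tilde T$ maps $\mathcal{U}$ holomorphically into itself and preserves $y$. The level sets of $y$ are the graphs $f=\Phi(z,y)$ over $|z|<\epsilon$.

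(b) Let the coefficients of $P$ be holomorphic in $|z|<\epsilon$. Let $\Gamma$ be a holomorphically parametrized disc in $\mathcal{U}\setminus\{z=0\}$ on which $y$ is non-constant. If every iterate $\tilde T^k\Gamma$, $k\geq0$, on which $z$ is non-constant satisfies $P$, then $P[\Phi]=0$.
\end{lemma}

We can now prove Theorem~\ref{thm:class}. The exceptional case is solved in Appendix~\ref{app:solvable}, so suppose that $R$ is not exceptional.

First, $F$ is not algebraic. Otherwise $\mathcal{K}=\CC(z,F)$ would be the function field of a compact Riemann surface. Composition with $\psi$ sends $(z,F)$ to $T(z,F)$. Since $T$ is birational, this defines an automorphism $A$ of $\mathcal{K}$. The functions $f_m=A^mF$ all have the same degree, and they satisfy \eqref{eqn:orbit} with $p_m=A^m(zF)\neq0$. This contradicts Lemma~\ref{lem:algebraic}.

Now suppose that $F$ is differentially algebraic. Let $r$ be minimal such that $z,F,\ldots,\theta^rF$ are algebraically dependent. Then $r\geq1$, and the relations among them are the multiples of one irreducible polynomial $P$, which involves $X_r$. Call a local holomorphic solution of $P[f]=0$ \emph{regular} if $(\partial_rP)[f]$ does not vanish. We need three facts about regular solutions.

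(i) \emph{A regular solution passes through every point $(z,f)$ outside a proper algebraic subset of $\CC^2$.} The leading coefficient and the discriminant of $P$ in $X_r$ are non-zero polynomials in $z,X_0,\ldots,X_{r-1}$. Wherever these and $z$ are non-zero, we may choose a simple root $X_r$ and apply the implicit function theorem and Cauchy's existence theorem.

(ii) \emph{A regular solution satisfies every polynomial differential equation $Q$ that $F$ satisfies.} For $i\geq1$, the $i$-th derivative of $P$ is linear in $X_{r+i}$ with coefficient $\partial_rP$. Modulo these derivatives, some product $(\partial_rP)^jQ$ therefore reduces to a polynomial of order at most $r$. This polynomial vanishes on $F$, so it is a multiple of $P$.

For the third fact, choose $y_0$ with $0<|R(y_0)|<1$, and take $\mathcal{U}$ from Lemma~\ref{lem:transfer}.

(iii) \emph{If $\Gamma\subset\mathcal{U}$ is the graph of a regular solution, then $T^k\Gamma$ satisfies $P$ whenever $z$ is non-constant on it.} The components $(z_k,f_k)$ of $T^k$ are rational functions that are holomorphic on $\mathcal{U}$. By the chain rule, the condition that the image of a graph under $T^k$ satisfies $P$ is a rational differential equation for that graph. Its denominator is a product of powers of the denominators of $z_k$ and $f_k$ and of the numerator of $\theta z_k$. None of these vanishes identically on $\Gamma$. Nor do they vanish identically on the graph of $F$, because $F$ is not algebraic and $\psi$ is not constant. By \eqref{eqn:general}, the numerator of this equation vanishes on $F$. By (ii), it vanishes on $\Gamma$.

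There are now two cases. If $y$ is non-constant on some regular solution in $\mathcal{U}\setminus\{z=0\}$, then (iii) and Lemma~\ref{lem:transfer}(b) give $P[\Phi]=0$. Otherwise, (i) and Lemma~\ref{lem:transfer}(a) show that $\Phi(\cdot,y)$ satisfies $P$ for infinitely many $y$. The coefficients of $P[\Phi]$ are rational in $y$, so again $P[\Phi]=0$. Both cases contradict Lemma~\ref{lem:generic}. This proves Theorem~\ref{thm:class}.

\section{Continuing the Gaussian density past its spectral edge}\label{sec:density}

We return to Gaussian weights with $0<g<1$, for which
\begin{equation}
    T(z,f)=(gzf,\ (1-z)f).
\end{equation}
The density and its Hilbert transform are combinations of two branches of $G$, since $G(\lambda\pm i0)=H(\lambda)\mp i\pi\rho(\lambda)$. We will carry a putative relation between these branches around the upper edge and out to infinity. There the second branch will supply the curve $\Gamma$ needed in Lemma~\ref{lem:transfer}.

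Define
\begin{equation}
    \omega(s)=\frac{1}{gG(s)},\qquad\Psi(w)=1+gw^2G(w).
\end{equation}
Then \eqref{eqn:gaussian} becomes $\Psi(\omega(s))=s$. Let $\lambda_+$ be the maximum of the support of $\mu$. Appendix~\ref{app:edge} proves the next lemma, which includes the regularity of the edge that was assumed in \cite{zv}.

\begin{lemma}\label{lem:edge}
The law $\mu$ has a density that is positive on $(1,\lambda_+)$, where $\rho$ and $H$ are real-analytic. The function $\omega$ extends continuously from the upper half-plane to $(1,\infty)$, and $\omega(s)>s$ for $s\geq\lambda_+$. On $(\lambda_+,\infty)$ we have $\Psi''>0$. At $w_+=\omega(\lambda_+)$ we have $\Psi(w_+)=\lambda_+$ and $\Psi'(w_+)=0$.
\end{lemma}

In particular, $\omega$ is an increasing bijection from $[\lambda_+,\infty)$ to $[w_+,\infty)$ with inverse $\Psi$. Treating $w\geq w_+$ and $w<w_+$ separately, we get
\begin{equation}\label{eqn:compare}
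    \Psi(w)\geq\lambda_+,\quad\omega(\Psi(w))\geq w\qquad(w\geq\lambda_+).
\end{equation}

\subsection{A global parametrization}

The germ $\psi(z)=gzF(z)$ has multiplier $g$ at the origin. By Koenigs' theorem \cite{milnor}, there is a real meromorphic germ $s(t)=1/t+\mathcal{O}(1)$ with $s(gt)=\omega(s(t))$. The identity $\Psi(\omega(s))=s$ gives
\begin{equation}\label{eqn:poincare}
    s(t)=1+\frac{s(gt)^2}{s(g^2t)} .
\end{equation}
This extends $s$ to a meromorphic function on $\CC$, which is finite and greater than $1$ for $t>0$. The curve
\begin{equation}
    \gamma(t)=\left(\frac{1}{s(t)},\ \frac{s(t)}{g\,s(gt)}\right)
\end{equation}
is the graph of $F$ for small $t$, and it satisfies $T\gamma(t)=\gamma(gt)$.

All $\omega$-orbits in $[\lambda_+,\infty)$ tend to infinity. The local inverse of $s(t)$ therefore extends to this interval by $t(s)=g^{-m}t(\omega^{\circ m}(s))$. The extension is continuous, and it is analytic with negative derivative for $s>\lambda_+$. Put $t_+=t(\lambda_+)$. On $(0,t_+]$, the function $s$ thus decreases from $\infty$ to $\lambda_+$ and obeys $s(gt)=\omega(s(t))$.

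We claim that
\begin{equation}\label{eqn:beyond}
    s(t)>\lambda_+,\quad s(gt)<\omega(s(t))\qquad(t>t_+).
\end{equation}
For $t_+<t\leq t_+/g$, we have $s(gt)\in[\lambda_+,w_+)$, and \eqref{eqn:poincare} gives $s(t)=\Psi(s(gt))$. So \eqref{eqn:beyond} holds on this interval. If it holds at $t$, then
\begin{equation}
    s(t/g)=1+\frac{s(t)^2}{s(gt)}>\Psi(s(t)).
\end{equation}
By \eqref{eqn:compare} and the monotonicity of $\omega$, it also holds at $t/g$. This proves the claim. The continuation along $t>t_+$ therefore never returns to the support of $\mu$.

Next we determine where it goes. Fix $t_0>t_+$, and write $s_k=s(g^{-k}t_0)$ and $q_k=s_k/s_{k-1}$. By \eqref{eqn:poincare},
\begin{equation}
    q_{k+1}=q_k+1/s_k .
\end{equation}
If every $q_k$ were at most $1$, the $s_k$ would be bounded and the $q_k$ would diverge. So the increasing sequence $q_k$ eventually exceeds $1$. Then $s_k$ grows at least geometrically, and $q_k$ converges to some $q\in(1,\infty)$. Hence
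\begin{equation}
    \gamma(g^{-k}t_0)\to(0,y_0),\qquad R(y_0)=gy_0=q>1 .
\end{equation}
Apply Lemma~\ref{lem:transfer} at this $y_0$, with $\tilde T=T^{-1}$ and $\epsilon<1/\lambda_+$. For a large $k_0$ and a small complex disc $D$ centered at $g^{-k_0}t_0$, the curve $\Gamma=\gamma(D)$ lies in $\mathcal{U}\setminus\{z=0\}$. Its iterates are $\tilde T^k\Gamma=\gamma(g^{-k}D)$.

\subsection{The second branch is not a level curve}

We show that $y$ is non-constant on $\Gamma$, following Ushiki's argument against connections between fixed points \cite{ushiki}. Let $\mathcal{R}$ be the Riemann surface of all analytic continuations of $F$, including poles, algebraic branch points and points over $z=\infty$ \cite{weyl}. It is connected, $z$ and $f$ are meromorphic on it, and $\gamma$ lifts to a non-constant holomorphic map $\hat\gamma:\CC\to\mathcal{R}$.

This lift is injective. Otherwise, since it is an open map, we could find $t\neq t'$ with $\gamma(t)=\gamma(t')$ a finite point of $\CC^2$. Applying the polynomial map $T^m$ would give $\gamma(g^mt)=\gamma(g^mt')$ for all $m$. But $\gamma$ is injective near the origin.

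Suppose that $y$ is constant on $\Gamma$. Its value is then $y_0$, so $\Gamma$ lies in the graph of $\Phi(\cdot,y_0)$. The germ of this graph at $(0,y_0)$ is thus a point of $\mathcal{R}$. It is not in the image of $\hat\gamma$, because $(0,y_0)$ is fixed by $T$, whereas $\gamma(g^mt)\to(0,1)$ and $y_0>1$.

So $\CC$ embeds as a proper subset of $\mathcal{R}$. By Liouville's theorem, the universal cover of $\mathcal{R}$ is not the disc. It is not $\CC$ either: an injective entire lift of $\hat\gamma$ would be affine, and $\hat\gamma$ would be onto. Hence $\mathcal{R}$ is a sphere and $F$ is algebraic. This contradicts Theorem~\ref{thm:class}.

\subsection{Excluding a differential relation}

Suppose that \eqref{eqn:relation} holds on some subinterval. By analyticity it holds on all of $(1,\lambda_+)$. We regard it as a non-zero polynomial relation among $\lambda$, $G(\lambda+i0)$, $G(\lambda-i0)$ and their derivatives.

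By Lemma~\ref{lem:edge} there is a real-analytic germ $W$ with $W(0)=w_+$, $W'(0)>0$ and
\begin{equation}
    \Psi(W(v))=\lambda_++v^2 .
\end{equation}
Near $\lambda_+$ and off the support, $\omega(s)=W(\sqrt{s-\lambda_+})$ with the principal square root. At $\lambda=\lambda_++v^2$, with $v$ small and on the positive imaginary axis, the two boundary values of $G$ are thus $1/(gW(\pm v))$. The relation becomes an identity between meromorphic functions of $v$, so it also holds for small real $v>0$.

For such $v$, the first branch is $G(s)$ itself. The second is $1/(gw)$, where $w<w_+$ solves $\Psi(w)=s$. The second branch is therefore parametrized by $s=s(t)$ and $w=s(gt)$, with $t$ slightly larger than $t_+$.

Now make the invertible change of variables $z=1/s$, $f=sG$ in both branches. We obtain a non-zero polynomial $\tilde P$ such that
\begin{equation}\label{eqn:two}
    \tilde P\big(z;F,\ldots,\theta^rF;f,\ldots,\theta^rf\big)=0
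\end{equation}
along $(z,f)=\gamma(t)$, for $t$ slightly larger than $t_+$. Here $F$ denotes the moment series. By \eqref{eqn:beyond}, $z$ stays inside its disc of convergence for all $t>t_+$. So \eqref{eqn:two} continues along that entire ray. It then holds on each disc $\tilde T^k\Gamma\subset\mathcal{U}$, because it holds on the real diameter.

View \eqref{eqn:two} as an equation $P[f]=0$ with coefficients holomorphic in $|z|<\epsilon$. These coefficients are differential polynomials in $F$, so Theorem~\ref{thm:class} shows that they are not all zero. Lemma~\ref{lem:transfer}(b) gives $P[\Phi]=0$, contradicting Lemma~\ref{lem:generic}. This proves Theorem~\ref{thm:density}.

\section{Discussion}

We have shown that the functional equation \eqref{eqn:gaussian} cannot be replaced by an algebraic or algebraic differential equation, either for the generating function or for the density, at any stable gain. Scalar closure and explicit solvability are thus separate properties. Every isotropic ensemble considered here closes, by \eqref{eqn:general}. Among those with non-constant rational $S$-transform, only one family has a differentially algebraic generating function.

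That family may be useful as a null model. Appendix~\ref{app:solvable} gives, at every gain, a non-normal ensemble whose covariance density is elementary. It shares with the Gaussian model the mean variance $1/(1-g)$, the hard edge at $1$, and the critical decay $\lambda^{-3/2}$, though the tail constant differs.

Our results have definite limits. They do not exclude representations by infinite series, by definite integrals depending on $\lambda$, or by functions such as the gamma function that are themselves differentially transcendental. The theorem on the density is proved only for Gaussian weights with $g<1$. For the other ensembles, and at $g=1$, our statement concerns the Stieltjes transform. The divergence of the critical expansion does not affect its use at leading order. Finally, the argument depends on the planar map $T$, and says nothing about continuous time. Whether the full continuous-time spectrum is differentially algebraic is a natural next question.

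\appendix

\section{Transfer of differential equations}\label{app:transfer}

Here we prove Lemma~\ref{lem:transfer}. Put $\kappa=R$ if $\tilde T=T$, and $\kappa=1/R$ otherwise, so that $0<|\kappa(y_0)|<1$.

\subsection{Coordinates near the fixed line}

From the formulas for $T$ and its inverse \eqref{eqn:inverse}, near $(0,y_0)$ we have
\begin{equation}
    \tilde T(z,f)=\big(z\kappa(f)(1+\mathcal{O}(z)),\ f+\mathcal{O}(z)\big).
\end{equation}
Orbits $(z_m,f_m)$ that start close enough to this point remain close to it, and $|z_m|$ decays at a uniform geometric rate. Hence $y=\lim f_m$ is holomorphic and invariant, and $f_m-y=\mathcal{O}(z_m)$. The product
\begin{equation}
    x=z\prod_{m=0}^{\infty}\frac{z_{m+1}}{\kappa(y)z_m}
\end{equation}
has holomorphic factors $1+\mathcal{O}(z_m)$, so it converges to a holomorphic function $x=z(1+\mathcal{O}(z))$. Both $(z,y)$ and $(x,y)$ are local coordinates, and in the second pair
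\begin{equation}
    \tilde T(x,y)=(\kappa(y)x,\ y).
\end{equation}
For small $\epsilon$, the map $\tilde T$ contracts $|z|$ on $\mathcal{U}$, and so maps $\mathcal{U}$ into itself. Each level set of $y$ is a holomorphic graph over $|z|<\epsilon$ whose germ at $(0,y)$ is invariant under $T$. Since $|R(y)|\neq1$, uniqueness of formal solutions identifies it with $\Phi(\cdot,y)$. This proves (a).

\subsection{Passing to the limit}

Shrinking $\Gamma$, we may assume that it is a graph $x=b(y)$ over a disc centered at some $y_1$, on which neither $b$ nor $\kappa'$ vanishes. Then $\tilde T^k\Gamma$ is the graph $x=\kappa(y)^kb(y)$. When $\eta=1/k$, this graph is tangent to the vector field
\begin{equation}
    V=x\,\partial_x+\frac{\eta}{\kappa'/\kappa+\eta\,b'/b}\,\partial_y .
\end{equation}
We treat $\eta$ as an independent complex parameter. Then $V$ is holomorphic near $(x,y,\eta)=(0,y_1,0)$, and $(Vz)/z=1+\mathcal{O}(x)$. So $\Theta=(z/Vz)\,V$ is also holomorphic there, and $\Theta z=z$. For large $k$, it follows that $z$ is non-constant on $\tilde T^k\Gamma$ and that $\Theta$ at $\eta=1/k$ restricts to $\theta$ on this curve. The holomorphic function
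\begin{equation}
    E(x,y,\eta)=P(z;f,\Theta f,\ldots,\Theta^rf)
\end{equation}
therefore satisfies
\begin{equation}\label{eqn:zeros}
    E\big(\kappa(y)^kb(y),\,y,\,1/k\big)=0
\end{equation}
for $y$ near $y_1$ and all large $k$.

Fix such a $y$, and suppose that $E(\cdot,y,\cdot)\not\equiv0$. Then $E=x^j(E_j(\eta)+\mathcal{O}(x))$ for some $j$ and some holomorphic $E_j\not\equiv0$. For large $k$, $|E_j(1/k)|$ is bounded below by a power of $1/k$. On the other hand, $\kappa(y)^kb(y)$ is non-zero and exponentially small. This contradicts \eqref{eqn:zeros}, so $E\equiv0$.

At $\eta=0$, the field $\Theta$ is $z\,d/dz$ along the level sets of $y$. Thus $\Phi(\cdot,y)$ satisfies $P$ for all $y$ near $y_1$. The coefficients of $P[\Phi]$ are rational in $y$, so they vanish identically. This proves (b).

\section{Regularity of the Gaussian density}\label{app:edge}

Here we prove Lemma~\ref{lem:edge}. By \eqref{eqn:perpetuity}, the law of $\sigma-1$ is the free multiplicative convolution of $\mu$ with a Marchenko--Pastur law. Silverstein and Choi \cite{sc} showed that the Stieltjes transform of any such law extends continuously from the upper half-plane to $\mathbb{R}\setminus\{0\}$. They also showed that the resulting continuous density is real-analytic wherever it is positive.

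There is no atom at the remaining point, because $a\sigma a^*\geq aa^*$ has trivial kernel for circular $a$. So $\mu$ has a density, and $G$ extends continuously to $(1,\infty)$. Where $\rho$ is analytic, deforming the contour of integration shows that $H$ is analytic too.

The function $\omega$ preserves the upper half-plane, so $\Psi(\omega(s))=s$ holds throughout it. We have
\begin{equation}\label{eqn:psi}
    \Psi(w)=1+gm_1+gw+g\int\frac{\lambda^2\,d\mu(\lambda)}{w-\lambda}.
\end{equation}
In particular $\Psi(w)\to\infty$ as $w\to\infty$, so the boundary values of $G$ cannot vanish. Thus $\omega$ extends continuously to $(1,\infty)$ with non-zero values. Taking imaginary parts in \eqref{eqn:psi} gives $I(\omega(s))<1$ for $\Im s>0$, where
\begin{equation}
    I(w)=\int\frac{\lambda^2\,d\mu(\lambda)}{|w-\lambda|^2}.
\end{equation}

Let $Z=\{s>1:\rho(s)=0\}$. We claim that $\omega$ maps $Z$ into itself. For $s\in Z$, the point $w=\omega(s)$ is real, and $I(w)\leq1$ by Fatou's lemma. If $w<0$, then $s=\Psi(w)<1$, which is false. If $0<w<2$, then $|w-\lambda|<\lambda$ for all $\lambda\geq1$, which gives $I(w)>1$. So $w\geq2$. Finiteness of $I(w)$ and continuity of $\rho$ now force $\rho(w)=0$, proving the claim. By continuity, $\Psi(\omega(s))=s$ also holds on $Z$.

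An $\omega$-orbit in $Z$ therefore obeys $s_m=1+s_{m+1}^2/s_{m+2}$, or equivalently
\begin{equation}
    \frac{s_{m+2}}{s_{m+1}}=\frac{s_m}{s_m-1}\cdot\frac{s_{m+1}}{s_m}.
\end{equation}
If $1<s_m\leq M$ for all $m$, these ratios would grow geometrically while staying below $M$. So \emph{no orbit in $Z$ is bounded}.

In particular, $\omega$ has no fixed point in $[\lambda_+,\infty)\subset Z$. Since $\omega(s)\sim s/g$ at infinity, $\omega(s)>s$ on this interval. Hence $w_+=\omega(\lambda_+)>\lambda_+$, and $\Psi$ is analytic at $w_+$ with $\Psi(w_+)=\lambda_+$. If $\Psi'(w_+)$ were non-zero, $\omega$ would agree near $\lambda_+$ with a real-analytic inverse of $\Psi$. Then $\rho$ would vanish near $\lambda_+$, which lies in the support. So $\Psi'(w_+)=0$.

By \eqref{eqn:psi}, $\Psi''>0$ on $(\lambda_+,\infty)$, and therefore $\Psi\geq\lambda_+$ on $[\lambda_+,\infty)$. For $s\in Z\cap(1,\lambda_+)$, the identity $\Psi(\omega(s))=s$ thus forces $\omega(s)<\lambda_+$. Such a point would have a bounded orbit, so there is none. Hence $\rho>0$ on $(1,\lambda_+)$, which completes the proof.

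\section{The solvable ensembles}\label{app:solvable}

For completeness, we recover the example of \cite{bks} from the map $T$. Suppose that \eqref{eqn:betaprime} holds, and put $t_m=f_m-1$. Then \eqref{eqn:orbit} becomes
\begin{equation}
    (t_m-t_{m+1})(\beta-t_m)=(t_{m-1}-t_m)(\alpha+t_m).
\end{equation}
Expanding shows that $t_mt_{m+1}+\alpha t_m-\beta t_{m+1}$ does not depend on $m$.

On the negative axis, $F$ is increasing and $F(\psi(z))>F(z)$, so $z<\psi(z)<0$. Orbits on the graph of $F$ therefore converge to $(0,1)$, where the conserved quantity vanishes. This gives the quadratic equation
\begin{equation}
    \big(F-1-\beta\big)\big((1-z)F-1\big)+\alpha(F-1)=0,
\end{equation}
and completes the proof of Theorem~\ref{thm:class}.

For a concrete case, let $\mathbf{X}$ and $\mathbf{Y}$ be independent standard Gaussian matrices of sizes $N\times N$ and $N\times M$, with $M/N\to1+1/g$. The weights
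\begin{equation}
    \mathbf{J}=(\mathbf{Y}\mathbf{Y}^{\top})^{-1/2}\,\mathbf{X}
\end{equation}
converge in $*$-distribution to an $R$-diagonal element with $\alpha=1$ and $\beta=1/g$. For this element the quadratic gives
\begin{equation}
    F(z)=\frac{1+g-\sqrt{(1+g)^2-4g/(1-z)}}{2g}.
\end{equation}
Stieltjes inversion then yields
\begin{equation}
    \rho(\lambda)=\frac{1}{2\pi g\lambda}\sqrt{\frac{(1+g)^2-(1-g)^2\lambda}{\lambda-1}}
\end{equation}
for $1<\lambda<(1+g)^2/(1-g)^2$. At $g=1$ this is $1/(\pi\lambda\sqrt{\lambda-1})$ on $(1,\infty)$.

\begin{thebibliography}{99}

\bibitem{hu} Y. Hu and H. Sompolinsky, The spectrum of covariance matrices of randomly connected recurrent neuronal networks with linear dynamics, PLoS Comput. Biol. \textbf{18}, e1010327 (2022).

\bibitem{pachitariu} M. Pachitariu \emph{et al.}, A critical initialization for biological neural networks (2026).

\bibitem{zv} J. A. Zavatone-Veth, Stationary covariance spectra of discrete-time non-normal random recurrent dynamics, arXiv:2606.31944 (2026).

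\bibitem{preciado} V. M. Preciado and M. A. Rahimian, Controllability Gramian spectra of random networks, in \emph{Proc. American Control Conference} (2016).

\bibitem{ss} D. Shlyakhtenko and P. Skoufranis, Freely independent random variables with non-atomic distributions, Trans. Amer. Math. Soc. \textbf{367}, 6267 (2015).

\bibitem{anderson} G. W. Anderson, Preservation of algebraicity in free probability, arXiv:1406.6664 (2014).

\bibitem{feng} P. Feng, Covariance spectra of random linear systems near instability, arXiv:2610.34920 (2026).

\bibitem{rubel} L. A. Rubel, A survey of transcendentally transcendental functions, Amer. Math. Monthly \textbf{96}, 777 (1989).

\bibitem{br} M. Boshernitzan and L. A. Rubel, Coherent families of polynomials, Analysis \textbf{6}, 339 (1986).

\bibitem{ns} A. Nica and R. Speicher, \emph{Lectures on the Combinatorics of Free Probability} (Cambridge University Press, 2006).

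\bibitem{bks} S. Belinschi, B. Ko{\l}odziejek, and K. Szpojankowski, Free perpetuities I: Existence, subordination and tail asymptotics, arXiv:2503.10319 (2025).

\bibitem{ritt} J. F. Ritt, Transcendental transcendency of certain functions of Poincar\'e, Math. Ann. \textbf{95}, 671 (1926).

\bibitem{bb} P.-G. Becker and W. Bergweiler, Hypertranscendency of conjugacies in complex dynamics, Math. Ann. \textbf{301}, 463 (1995).

\bibitem{dfm} L. Di Vizio, G. Fernandes, and M. Mishna, Inhomogeneous order 1 iterative functional equations with applications to combinatorics, preprint (2023).

\bibitem{ge} A. J. Guttmann and I. G. Enting, Solvability of some statistical mechanical systems, Phys. Rev. Lett. \textbf{76}, 344 (1996).

\bibitem{hurwitz} A. Hurwitz, Sur le d\'eveloppement des fonctions satisfaisant \`a une \'equation diff\'erentielle alg\'ebrique, Ann. Sci. \'Ec. Norm. Sup\'er. (3) \textbf{6}, 327 (1889).

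\bibitem{halburd} R. G. Halburd, Elementary exact calculations of degree growth and entropy for discrete equations, Proc. R. Soc. A \textbf{473}, 20160831 (2017).

\bibitem{palis} J. Palis, On Morse--Smale dynamical systems, Topology \textbf{8}, 385 (1969).

\bibitem{ushiki} S. Ushiki, Sur les liaisons-cols des syst\`emes dynamiques analytiques, C. R. Acad. Sci. Paris \textbf{291}, 447 (1980).

\bibitem{dhrs} T. Dreyfus, C. Hardouin, J. Roques, and M. F. Singer, On the nature of the generating series of walks in the quarter plane, Invent. Math. \textbf{213}, 139 (2018).

\bibitem{cf} S. Cantat and C. Favre, Sym\'etries birationnelles des surfaces feuillet\'ees, J. Reine Angew. Math. \textbf{561}, 199 (2003).

\bibitem{hl} U. Haagerup and F. Larsen, Brown's spectral distribution measure for $R$-diagonal elements in finite von Neumann algebras, J. Funct. Anal. \textbf{176}, 331 (2000).

\bibitem{bv} H. Bercovici and D. Voiculescu, Free convolution of measures with unbounded support, Indiana Univ. Math. J. \textbf{42}, 733 (1993).

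\bibitem{milnor} J. Milnor, \emph{Dynamics in One Complex Variable}, 3rd ed. (Princeton University Press, 2006).

\bibitem{weyl} H. Weyl, \emph{The Concept of a Riemann Surface}, 3rd ed. (Addison-Wesley, 1964).

\bibitem{sc} J. W. Silverstein and S.-I. Choi, Analysis of the limiting spectral distribution of large dimensional random matrices, J. Multivariate Anal. \textbf{54}, 295 (1995).

\end{thebibliography}

\end{document}
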